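\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algorithm*}{Algorithm}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ric}{Ric}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathfrak{C}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
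\newcommand{\hH}{\widehat{H}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\col}[2]{\begin{psmallmatrix}#1\\#2\end{psmallmatrix}}

\title{Terminal ingredients for singular differential-algebraic equations:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ilchmann, Witschel, and
Worthmann on terminal regions and costs in model predictive control of linear
time-invariant differential-algebraic equations. The system may be singular and
of any index. The hypotheses are theirs, with misprints corrected: definiteness,
stabilizability, observability, and a rank condition for the reduced optimal
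control problem. An induction on the number of equations yields a
regularization, and a comparison of coefficients shows that every regularization
preserves weak solutions and initial values. No canonical form and no invariant
subspace is needed. Under the same hypotheses, we also prove asymptotic
stability of the closed loop.
\end{abstract}

\section{Introduction}

Differential-algebraic equations (DAEs) arise when dynamic components are
coupled through balance laws or other algebraic relations. Such a model may have
redundant equations, free variables, and hidden constraints. To control it under
state and input constraints, one can use model predictive control (MPC). For
ordinary differential equations (ODEs), the usual way to make MPC stabilizing is
to add an invariant terminal region and a terminal cost that decreases on it
(Mayne, Rawlings, Rao, \& Scokaert, 2000).

For regular DAEs, MPC schemes were studied by Yonchev, Findeisen, Ebenbauer, and
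Allg\"ower (2004) and by Ilchmann, Witschel, and Worthmann (2018). Singular DAEs
were treated by Ilchmann, Witschel, and Worthmann (2022), cited below as IWW.
Their main result, Theorem~18, provides an explicit terminal region and cost,
assuming definiteness, stabilizability, observability, and a rank condition for
an associated optimal control problem (OCP) for an ODE. The proof uses the
regularization of Berger and Van Dooren (2015), a kernel inclusion extracted
from the proof of that result, and a normal form for index one systems. It takes
the equality of the value functions and the Bellman equation from arguments in
Ilchmann, Leben, Witschel, and Worthmann (2019) and Ilchmann et al.\ (2018), and
the Riccati theory from Lancaster and Rodman (1995).

The closest alternative is geometric. Petreczky and Zhuk (2017) represent all
weak solutions of a DAE as outputs of an ODE whose state is a linear function of
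$Ex$, and so solve the unconstrained OCP. They use the weakly unobservable
subspace of an auxiliary system and a feedback that makes it invariant. Li,
Wang, and Wu (2026) extend this representation to stochastic systems by a Wong
sequence. Both papers construct their own ODE, whereas the terminal region of
IWW is defined through a given regularization.

In the present paper, we prove the theorem of IWW for every regularization
without using any of these results. The simplification comes from two
observations.
\begin{itemize}
\item A regularization can be built one equation at a time. Each step borders
the unimodular factor by one row and one column, so its degree never exceeds
one.
\item In \emph{any} regularization, the columns of the unimodular factor that
multiply the differential equations are constant, since otherwise a term in
$s^2$ would appear. They form an injective matrix $M$, and $Ex=Mz$ for the ODE
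state $z$.
\end{itemize}
The identity $Ex=Mz$ matches the smoothness of solutions, the initial values,
and the value functions all at once. IWW handle these three matters separately.

The other ideas are known. Splitting off algebraic rows underlies the shuffle
and staircase algorithms (Luenberger, 1978; Van Dooren, 1979), and cancelling a
unimodular factor is standard in behavioural theory (Polderman \& Willems,
1998). The ODE argument is the completion of squares going back to Kalman
(1960), which we include for completeness. For the closed loop we use the shift
argument (Mayne et al., 2000), with the deviation from the optimal feedback as
the decision variable, as in Chisci, Rossiter, and Zappa (2001).

Section~\ref{sec:problem} describes the MPC scheme.
Section~\ref{sec:construction} reduces the DAE to an ODE and solves the
unconstrained OCP. Section~\ref{sec:stability} contains the theorem of IWW
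(Theorem~\ref{thm:main}) and the stability of the closed loop. An example
follows in Section~\ref{sec:example}.

\medskip\noindent\textbf{Notation}:
We write $|\cdot|$ for the Euclidean norm, $|v|_R^2:=v^\top Rv$, and
$\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. The
vector $\mathbf 1$ has all entries equal to one, and inequalities between
vectors hold entrywise. For an injective matrix $M$, put
$M^\dagger:=(M^\top M)^{-1}M^\top$. A square polynomial matrix is
\emph{unimodular} if its determinant is a nonzero constant; its inverse is then
polynomial. Blocks of matrices may be void.

\section{Problem formulation: the MPC scheme}\label{sec:problem}

Let $E,A\in\R^{\ell\times n}$ and $B\in\R^{\ell\times m}$ be arbitrary, and
consider
\begin{equation}\label{eq:dae}
  \ddt(Ex)=Ax+Bu.
\end{equation}
A \emph{solution} on $\R_{\ge0}$ or on $[0,T]$ is a locally integrable function
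$w=\col{x}{u}$ such that $Ex$ has a locally absolutely continuous representative
and \eqref{eq:dae} holds almost everywhere (a.e.). The values of this
representative are written $(Ex)(t)$. Solutions that agree a.e.\ are identified.
The space $\cC$ of \emph{weakly consistent} initial values consists of all
$x^0\in\R^n$ for which some solution on $\R_{\ge0}$ satisfies $(Ex)(0)=Ex^0$.

For $F\in\R^{p\times n}$ and $G\in\R^{p\times m}$, the constraints are
\begin{equation}\label{eq:constraints}
  Fx(t)+Gu(t)\le\mathbf 1\quad\text{a.e.}
\end{equation}
For a symmetric $S\in\R^{(n+m)\times(n+m)}$ and $T\in(0,\infty]$, the cost is
$J_T(w):=\int_0^T w^\top Sw\dd t$. Under Assumption~\ref{ass} below, the
integrand is nonnegative a.e.\ along solutions. The terminal cost is the optimal
value of the OCP without \eqref{eq:constraints},
\begin{equation}\label{eq:ocp}
  \Vf(x^0):=\inf\{J_\infty(w)\mid w\text{ solves \eqref{eq:dae}},\
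  (Ex)(0)=Ex^0\},\qquad x^0\in\cC .
\end{equation}

\begin{algorithm*}
Fix $0<\delta<T<\infty$ and a terminal region $\Xf\subseteq\cC$. Start from
$(Ex)(0)=Ex^0$ and repeat for $k=0,1,2,\dots$:
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item Minimize $J_T(\bar w)+\Vf(\bar x(T))$ over the solutions
$\bar w=\col{\bar x}{\bar u}$ on $[0,T]$ that satisfy \eqref{eq:constraints},
$(E\bar x)(0)=(Ex)(k\delta)$, and $\bar x(T)\in\Xf$.
\item With the minimizer $\bar w$, set $w(k\delta+t):=\bar w(t)$ for
$t\in[0,\delta)$.
\end{enumerate}
\end{algorithm*}

Only $E\bar x$ has point values. Thus $\bar x(T)\in\Xf$ means that
$(E\bar x)(T)=E\xi$ for some $\xi\in\Xf$, and $\Vf(\bar x(T))$ means $\Vf(\xi)$.

\section{Construction of the terminal ingredients}\label{sec:construction}

Put $\cE:=[E,0]$ and $\cA:=[A,B]$, so that \eqref{eq:dae} reads
$\ddt(\cE w)=\cA w$.

\begin{definition}
A \emph{regularization} of the pencil $s\cE-\cA$ is a factorization
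\begin{equation}\label{eq:reg}
  (s\cE-\cA)\,\hT=U(s)N(s),\qquad
  N(s)=\begin{bmatrix}0&0&0\\ sI_{\hat n}-A_{11}&-A_{12}&-B_1\\
  -A_{21}&-A_{22}&-B_2\end{bmatrix},
\end{equation}
where $\hT$ and $A_{22}$ are invertible real matrices and $U(s)$ is unimodular
of degree at most one.
\end{definition}

Following IWW, we associate with \eqref{eq:reg} the matrices
\[
  \begin{aligned}
  \hA&:=A_{11}-A_{12}A_{22}^{-1}A_{21},\\
  \hB&:=B_1-A_{12}A_{22}^{-1}B_2,
  \end{aligned}
  \qquad
  X:=\hT\begin{bmatrix}I_{\hat n}&0\\ -A_{22}^{-1}A_{21}&-A_{22}^{-1}B_2\\
  0&I\end{bmatrix}
\]
and the ODE
\begin{equation}\label{eq:ode}
  \dot z=\hA z+\hB v,
\end{equation}
where $z$ is locally absolutely continuous and $v$ is locally integrable.
Part~(i) of the next theorem is due to Berger and Van Dooren (2015). Part~(ii)
says that \eqref{eq:ode} is always a representation of the kind studied by
Petreczky and Zhuk (2017).

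\begin{theorem}\label{thm:reduction}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every real pencil $s\cE-\cA$ has a regularization.
\item For every regularization, there is an injective
$M\in\R^{\ell\times\hat n}$ with
\begin{equation}\label{eq:M}
  \cE X=[M,0],\qquad \cA X=M[\hA,\hB].
\end{equation}
The solutions of \eqref{eq:dae} are exactly the functions $w=X\col{z}{v}$ where
$(z,v)$ solves \eqref{eq:ode}, and then $(Ex)(t)=Mz(t)$ for all $t$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}[Proof of (i)]
We use induction on the number $\ell$ of rows. If $\cE$ has full row rank, which
includes the case $\ell=0$, choose $\hT$ with $\cE\hT=[I_\ell,0]$ and take
$U=I_\ell$. The zero rows and $A_{22}$ are then void.

Otherwise, constant row operations make the last row of $\cE$ zero. The last row
of the pencil is then constant, and constant column operations turn it into $0$
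or $(0,\dots,0,1)$. These operations can be absorbed into $U$ and $\hT$. So we
may assume that the pencil is
$\begin{bsmallmatrix}D(s)\\0\end{bsmallmatrix}$ or
$\begin{bsmallmatrix}D(s)&d(s)\\0&1\end{bsmallmatrix}$.
By induction, $D$ has a regularization $DT'=U'N'$, and
\[
  \begin{bmatrix}D\\0\end{bmatrix}T'
  =\begin{bmatrix}U'&0\\0&1\end{bmatrix}\begin{bmatrix}N'\\0\end{bmatrix},
  \qquad
  \begin{bmatrix}D&d\\0&1\end{bmatrix}\begin{bmatrix}T'&0\\0&1\end{bmatrix}
  =\begin{bmatrix}U'&d\\0&1\end{bmatrix}\begin{bmatrix}N'&0\\0&1\end{bmatrix}.
\]
On each right-hand side, the first factor has degree at most one and determinant
$\det U'$. The second factor has the form required in \eqref{eq:reg} up to a
permutation of rows or columns: either a zero row is added, or $A_{22}$ becomes
$\diag(A_{22},-1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $sM_1+M$ be the block of $\hat n$ columns of $U(s)$ that multiplies the
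middle block row of $N(s)$. By the definitions of $X$, $\hA$, and $\hB$,
\[
  (s\cE-\cA)X
  =U(s)\begin{bmatrix}0&0\\ sI-\hA&-\hB\\0&0\end{bmatrix}
  =(sM_1+M)\,[sI-\hA,\,-\hB].
\]
The coefficient of $s^2$ gives $M_1=0$, and the other two coefficients give
\eqref{eq:M}. The matrix $M$ is injective because it consists of columns of the
invertible matrix $U(0)$.

For locally integrable $z,v$ and $w=X\col{z}{v}$, we obtain $\cE w=Mz$ and
$\cA w=M(\hA z+\hB v)$. Since $M$ is injective, such a $w$ solves \eqref{eq:dae}
if and only if $(z,v)$ solves \eqref{eq:ode}.

It remains to show that every solution $w$ has this form. We have
$U(\ddt)N(\ddt)\hT^{-1}w=0$ in the sense of distributions on the interior of the
time interval. Applying the differential operator $U^{-1}(\ddt)$ gives
$N(\ddt)\hT^{-1}w=0$. With $\hT^{-1}w=(z,y,v)$, the last block row reads
$A_{21}z+A_{22}y+B_2v=0$ a.e., which means $w=X\col{z}{v}$.
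\end{proof}

\subsection{The optimal control problem without constraints}

Fix any regularization and put
\[
  \hS:=X^\top SX=\begin{bmatrix}\hQ&\hH\\ \hH^\top&\hR\end{bmatrix},\quad
  \hQ\in\R^{\hat n\times\hat n},\qquad
  \sigma(z,v):=\col{z}{v}^{\!\top}\hS\col{z}{v}.
\]
Theorem~\ref{thm:reduction}(ii) gives $\cC=\{x^0\mid Ex^0\in\im M\}$. For
$x^0\in\cC$ and corresponding solutions $w$ and $(z,v)$, it also gives
\begin{equation}\label{eq:dictionary}
  w^\top Sw=\sigma(z,v),\qquad
  (Ex)(0)=Ex^0\iff z(0)=M^\dagger Ex^0 .
\end{equation}
So the OCPs for the DAE and the ODE are the same problem, on every horizon. We
impose Assumption~13 of IWW; see Remark~\ref{rem:misprints} for the rank
condition.

\begin{assumption}\label{ass}
$\hS\ge0$, $\hR>0$, $(\hA,\hB)$ is stabilizable, $(\hA,\hQ)$ is observable, and
$\rk\hS=\rk\hQ+\rk\hR$.
\end{assumption}

\begin{lemma}\label{lem:obs}
Under Assumption~\ref{ass}, there is $c>0$ such that every solution of
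\eqref{eq:ode} on $\R_{\ge0}$ satisfies
\[
  |z(t)|^2\le c\int_t^{t+1}\sigma(z,v)\dd\tau\qquad\text{for all }t\ge0.
\]
In particular, $z(t)\to0$ along every solution of finite cost.
\end{lemma}

\begin{proof}
Since $\hS\ge0$, we have $\ker\hQ\times\{0\}\subseteq\ker\hS$. The rank condition
and $\hR>0$ make the dimensions equal, so the two spaces coincide. Hence
$|\hQ z|^2+|v|^2\le c_0\,\sigma(z,v)$ for some $c_0>0$. Now take the
$L^2(0,1)$-norm with respect to $\tau$ in
\[
  \hQ\mathrm e^{\hA\tau}z(t)
  =\hQ z(t+\tau)-\int_0^\tau\hQ\mathrm e^{\hA(\tau-r)}\hB v(t+r)\dd r .
\]
On the left we get a norm of $z(t)$, by observability. On the right we get at
most a constant times $\bigl(\int_t^{t+1}\sigma(z,v)\dd\tau\bigr)^{1/2}$.
\end{proof}

For symmetric $P$, put $K_P:=-\hR^{-1}(\hB^\top P+\hH^\top)$ and
\[
  \Ric(P):=\hA^\top P+P\hA+\hQ-(P\hB+\hH)\hR^{-1}(P\hB+\hH)^\top .
\]
Expanding both sides shows that, for all vectors $z$ and $v$,
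\begin{equation}\label{eq:square}
  \sigma(z,v)+2z^\top P(\hA z+\hB v)=z^\top\Ric(P)z+|v-K_Pz|_{\hR}^2 .
\end{equation}
If $\Ric(\hP)=0$ and $K:=K_{\hP}$, then integration along any solution of
\eqref{eq:ode} yields
\begin{equation}\label{eq:energy}
  \int_0^t\sigma(z,v)\dd\tau+|z(t)|_{\hP}^2
  =|z(0)|_{\hP}^2+\int_0^t|v-Kz|_{\hR}^2\dd\tau ,
\end{equation}
where both sides may be $+\infty$.

\begin{proposition}\label{prop:lq}
Under Assumption~\ref{ass}, the equation $\Ric(\hP)=0$ has exactly one solution
$\hP\ge0$. It is positive definite, and $\hA+\hB K$ is Hurwitz. Among the
solutions of \eqref{eq:ode} with $z(0)=\zeta$, the cost
$\int_0^\infty\sigma(z,v)\dd t$ has the minimum $|\zeta|_{\hP}^2$, attained
exactly for $v=Kz$.
\end{proposition}

\begin{proof}
Let $P(\cdot)$ be the maximal solution of $\dot P=\Ric(P)$, $P(0)=0$.
Integrating \eqref{eq:square} with $P(\tau-t)$ in place of $P$ gives
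\[
  \int_0^\tau\sigma(z,v)\dd t
  =|\zeta|_{P(\tau)}^2+\int_0^\tau|v-K_{P(\tau-t)}z|_{\hR}^2\dd t .
\]
Thus $|\zeta|_{P(\tau)}^2$ is the least cost on $[0,\tau]$. It is therefore
nonnegative, nondecreasing in $\tau$, and bounded by the total cost of a
stabilizing feedback. So $P(\cdot)$ exists on $\R_{\ge0}$ and converges. Its
limit is an equilibrium, that is, a positive semidefinite zero of $\Ric$.

Let $\hP\ge0$ be any such zero. By \eqref{eq:energy}, the feedback $v=Kz$ has
cost at most $|\zeta|_{\hP}^2$. Lemma~\ref{lem:obs} then shows that $\hP>0$ and
that $\hA+\hB K$ is Hurwitz. Along any solution of finite cost we have
$z(t)\to0$, so by \eqref{eq:energy} its cost equals
$|\zeta|_{\hP}^2+\int_0^\infty|v-Kz|_{\hR}^2\dd t$. This identifies the minimum
and the minimizer, and the minimum determines $\hP$.
\end{proof}

\section{MPC: terminal region and asymptotic stability}\label{sec:stability}

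\begin{definition}
A set $\Xf\subseteq\R^n$ is \emph{controlled forward invariant} if each
$x^0\in\Xf$ admits a solution of \eqref{eq:dae} with $(Ex)(0)=Ex^0$ and
$x(t)\in\Xf$ for almost all $t\ge0$.
\end{definition}

We can now prove Theorem~18 of IWW.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dae} with the constraints \eqref{eq:constraints}, and any
regularization \eqref{eq:reg} for which Assumption~\ref{ass} holds. With $\hP$
from Proposition~\ref{prop:lq} and $K=-\hR^{-1}(\hB^\top\hP+\hH^\top)$, define
\[
  L:=X\begin{bmatrix}I_{\hat n}\\K\end{bmatrix},\qquad
  \rho:=\lambda_{\min}(\hP)\,\bigl\|[F,G]L\bigr\|_\infty^{-2}>0,
\]
where $\rho:=\infty$ if $[F,G]L$ is zero or void, and
\[
  Z:=\{\zeta\in\R^{\hat n}\mid\zeta^\top\hP\zeta\le\rho\},\qquad
  \Xf:=\{[I_n,0]L\zeta\mid\zeta\in Z\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every $x^0\in\cC$, the OCP \eqref{eq:ocp} has the unique optimal
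solution
\[
  w^*(t)=\col{x^*(t)}{u^*(t)}=L\,\mathrm e^{(\hA+\hB K)t}M^\dagger Ex^0 .
\]
It satisfies the decrease condition with equality:
\begin{equation}\label{eq:decrease}
  \Vf(x^*(\delta))=\Vf(x^0)-J_\delta(w^*)\qquad\text{for all }\delta>0 .
\end{equation}
\item We have $\Xf\subseteq\cC$. If $x^0\in\Xf$, then $x^*(t)\in\Xf$ and
$Fx^*(t)+Gu^*(t)\le\mathbf 1$ for all $t\ge0$. In particular, $\Xf$ is
controlled forward invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z(t):=\mathrm e^{(\hA+\hB K)t}M^\dagger Ex^0$. By \eqref{eq:dictionary} and
Proposition~\ref{prop:lq}, $w^*=Lz$ is the unique optimal solution, and
$\Vf(\xi)=|M^\dagger E\xi|_{\hP}^2$ for all $\xi\in\cC$. By \eqref{eq:M}, we have
$E[I_n,0]L=\cE L=M$. Hence every point $\xi=[I_n,0]L\zeta$ lies in $\cC$ and
satisfies $M^\dagger E\xi=\zeta$. In particular, $\Xf\subseteq\cC$ and
$\Vf(x^*(t))=|z(t)|_{\hP}^2$. So \eqref{eq:decrease} is \eqref{eq:energy} with
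$v=Kz$.

If $x^0\in\Xf$, then $z(0)\in Z$. By \eqref{eq:energy} and $\sigma\ge0$, we get
$z(t)\in Z$, and so $x^*(t)\in\Xf$, for all $t\ge0$. The constraints hold
trivially if $\rho=\infty$. Otherwise,
\[
  \|Fx^*(t)+Gu^*(t)\|_\infty
  \le\bigl\|[F,G]L\bigr\|_\infty|z(t)|
  \le\bigl\|[F,G]L\bigr\|_\infty\sqrt{\rho/\lambda_{\min}(\hP)}=1 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:misprints}
We have corrected the following misprints in the arXiv version of IWW.
\begin{enumerate}[label=(\alph*)]
\item Their formulas for $\rho$ and $\Xf$ contain $\hT$ and $\hH$ where the
matrix sizes require $X$ and $\hH^\top$. Their $X^{-1}SX$ stands for $X^\top SX$,
as the proof of their Theorem~12 shows.
\item In their Theorem~5, the lower left block should be $-A_{21}$. The size of
$A_{22}$ must be left free, as in their Proposition~9 and their Section~5.
\item The solution of the Riccati equation is unique only among the positive
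semidefinite matrices.
\item Their rank condition is printed as $\rk\hS=\rk(\hQ+\hR)$, although $\hQ$
and $\hR$ differ in size in general. Our reading agrees with condition (A5) of
Ilchmann et al.\ (2019). The printed one fails even for equal sizes: $\dot z=v$
with $\sigma=(z+v)^2$ satisfies it and the other four conditions, but the zeros
of $\Ric$ are $0$ and $-2$.
\end{enumerate}
\end{remark}

For the stability of the closed loop, IWW refer to the analogy with the ODE
case. Identity \eqref{eq:energy} gives a direct proof. Note that $E\Xf=MZ$ is a
neighbourhood of the origin in the space $E\cC=\im M$ of possible values of
$Ex$.

\begin{corollary}\label{cor:mpc}
In the setting of Theorem~\ref{thm:main}, let $x^0\in\cC$ be such that Step~1 of
the algorithm has an admissible solution of finite cost for $k=0$. Then Step~1
has a unique minimizer for every $k$, and the closed loop satisfies
\eqref{eq:constraints}. Moreover, there is a sampling time $t_0=k_0\delta$ such
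that
\[
  w(t)=L\,\mathrm e^{(\hA+\hB K)(t-t_0)}M^\dagger(Ex)(t_0)
  \qquad\text{for almost all }t\ge t_0 .
\]
If $Ex^0\in E\Xf$, then the hypothesis holds and one can take $t_0=0$. Since
$\hA+\hB K$ is Hurwitz, the origin is asymptotically stable for the closed loop.
\end{corollary}

\begin{proof}
Write Step~1 in the ODE variables with initial value $\zeta$. Use $\eta:=v-Kz$
as the decision variable, so that $\dot z=(\hA+\hB K)z+\hB\eta$. The terminal
constraint is $z(T)\in Z$, and by \eqref{eq:energy} the objective equals
$|\zeta|_{\hP}^2+\int_0^T|\eta|_{\hR}^2\dd t$. The admissible $\eta$ of finite
cost form a closed convex subset of $L^2(0,T)$. If it is nonempty, it has a
unique element of least norm $\bigl(\int_0^T|\eta|_{\hR}^2\dd t\bigr)^{1/2}$,
which is the minimizer.

Let $\eta_k$ be the minimizer at step $k$ and
$W_k:=\int_0^T|\eta_k|_{\hR}^2\dd t$. The function $\eta_k(\cdot+\delta)$,
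extended by zero on $(T-\delta,T]$, is admissible at step $k+1$ by
Theorem~\ref{thm:main}(ii). Hence all steps are solvable, and
\[
  0\le W_{k+1}\le W_k-\int_0^\delta|\eta_k|_{\hR}^2\dd t .
\]
The closed loop satisfies \eqref{eq:constraints} by construction, and summation
gives $\int_0^\infty|v-Kz|_{\hR}^2\dd t\le W_0$ along it. Its cost is thus finite
by \eqref{eq:energy}, and $z(t)\to0$ by Lemma~\ref{lem:obs}. So
$z(k_0\delta)\in Z$ for some $k_0$. Whenever $\zeta\in Z$,
Theorem~\ref{thm:main}(ii) shows that $\eta=0$ is admissible, hence optimal, and
keeps $z$ in $Z$. This proves the remaining claims.
\end{proof}

\section{Example}\label{sec:example}

The example in Section~5 of IWW is the singular DAE
\[
  0=x_1,\quad \dot x_1=0,\quad 0=x_2,\quad \dot x_3=-x_3,\quad \dot x_5=x_4+u
\]
with $S=I_6$ and the constraints $\|w(t)\|_\infty\le1$. Let $e_1,\dots,e_5$ be
the unit vectors of $\R^5$. A regularization is given by
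\[
  \hT^{-1}w=(x_3,x_5\mid x_1,x_2\mid x_4,u),\qquad
  U(s)=[\,e_2\mid e_4,\ e_5\mid se_2-e_1,\ -e_3\,].
\]
The matrix $U(s)$ depends on $s$, but its middle block $M=[e_4,e_5]$ does not.
We find $\hS=I_4$ and
\[
  \hA=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad
  \hB=\begin{bmatrix}0&0\\1&1\end{bmatrix},\quad
  \hP=\begin{bmatrix}1/2&0\\0&1/\sqrt2\end{bmatrix},\quad
  K=-\frac1{\sqrt2}\begin{bmatrix}0&1\\0&1\end{bmatrix},
\]
and Assumption~\ref{ass} holds. The last entry of $\hP$ solves
$1-2\hP_{22}^2=0$; IWW print $\sqrt2$ for it, so their numbers differ from ours.
Since $\|[F,G]L\|_\infty=1$, we obtain $\rho=1/2$ and
\[
  \Vf(x)=\tfrac12x_3^2+\tfrac1{\sqrt2}x_5^2,\qquad
  \Xf=\bigl\{x\in\R^5\bigm| x_1=x_2=0,\ x_4=-\tfrac1{\sqrt2}x_5,\
  \Vf(x)\le\tfrac12\bigr\}.
\]

\section{Conclusions and open problem}

The only facts about the DAE that the theorem of IWW requires are those in
Theorem~\ref{thm:reduction}. They follow from bordering a matrix, comparing
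coefficients, and cancelling a unimodular factor. Under Assumption~\ref{ass},
optimality, the decrease condition, invariance, and closed-loop stability then
come from identity \eqref{eq:energy} and Lemma~\ref{lem:obs}.

Our construction of a regularization is an existence proof, and we make no claim
about its numerical quality. Since Theorem~\ref{thm:main} applies to any
regularization satisfying Assumption~\ref{ass}, the numerical methods recommended
by IWW can still be used. We have not treated a singular weight $\hR$.
Theorem~\ref{thm:reduction} remains valid in that case, but the infimum in
\eqref{eq:ocp} need not be attained, and we do not know an equally short
construction of terminal ingredients.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}%
\setlength{\itemsep}{1pt}}
\item Berger, T., \& Van Dooren, P. (2015). Computing the regularization of a
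linear differential-algebraic system. \emph{Systems \& Control Letters, 86},
48--53.
\item Chisci, L., Rossiter, J. A., \& Zappa, G. (2001). Systems with persistent
disturbances: Predictive control with restricted constraints.
\emph{Automatica, 37}, 1019--1028.
\item Ilchmann, A., Leben, L., Witschel, J., \& Worthmann, K. (2019). Optimal
control of differential-algebraic equations from an ordinary differential
equation perspective. \emph{Optimal Control Applications and Methods, 40}(2),
351--366.
\item Ilchmann, A., Witschel, J., \& Worthmann, K. (2018). Model predictive
control for linear differential-algebraic equations.
\emph{IFAC-PapersOnLine, 51}, 98--103.
\item Ilchmann, A., Witschel, J., \& Worthmann, K. (2022). \emph{Model
predictive control for singular differential-algebraic equations}.
arXiv:2202.03256.
\item Kalman, R. E. (1960). Contributions to the theory of optimal control.
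\emph{Bolet\'in de la Sociedad Matem\'atica Mexicana, 5}, 102--119.
\item Lancaster, P., \& Rodman, L. (1995). \emph{Algebraic Riccati equations}.
Oxford: Clarendon Press.
\item Li, M., Wang, P., \& Wu, Z. (2026). \emph{Universal well-posedness and
optimal control of stochastic singular linear systems with jumps}.
arXiv:2612.32248.
\item Luenberger, D. G. (1978). Time-invariant descriptor systems.
\emph{Automatica, 14}, 473--480.
\item Mayne, D. Q., Rawlings, J. B., Rao, C. V., \& Scokaert, P. O. M. (2000).
Constrained model predictive control: Stability and optimality.
\emph{Automatica, 36}(6), 789--814.
\item Petreczky, M., \& Zhuk, S. (2017). Solutions of differential-algebraic
equations as outputs of LTI systems: Application to LQ control problems.
\emph{Automatica, 84}, 166--173. arXiv:1312.7547.
\item Polderman, J. W., \& Willems, J. C. (1998). \emph{Introduction to
mathematical systems theory: A behavioral approach}. New York: Springer.
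\item Van Dooren, P. (1979). The computation of Kronecker's canonical form of a
singular pencil. \emph{Linear Algebra and its Applications, 27}, 103--140.
\item Yonchev, A., Findeisen, R., Ebenbauer, C., \& Allg\"ower, F. (2004). Model
predictive control of linear continuous time singular systems subject to input
constraints. \emph{Proc.\ 43rd IEEE Conference on Decision and Control},
2047--2052.
\end{list}
\endgroup

\end{document}
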